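# Calibrating a Binary Quantum Sensor to Its Shot Noise: Exact Exponents for Every Number of Adaptive Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum sensor can report a parameter $\theta$ only if its response $\mathcal R(\theta)$ is known. Inference-based sensing learns the response of an $n$-qubit sensor by interpolation at $2n+1$ known parameters, with a guarantee on the absolute error. However, shot noise vanishes at a dark fringe, and the error that must be compared with the sensitivity is the error $\delta$ in the angle $\arccos\mathcal R(\theta)$. Here we determine, up to logarithmic factors, the worst-case number of shots needed to reach a small angular error $\delta$ at every $\theta$. We consider black-box sensors with a two-outcome measurement, a generator that is a sum of $n$ commuting involutions, and no promised noise floor. A fixed uniform grid of $2n+1$ parameters costs $n\delta^{-4}$ shots, whereas a fully adaptive choice costs $n\delta^{-2}$. For every fixed number $r$ of adaptive rounds and $n\ge2^{r-1}$, the cost is $n\delta^{-\gamma_r}$, where $\gamma_r=2P_r/(P_r-1)$ and $P_r=\prod_{j=1}^r(2^j+1)$. The exponents are thus $3,\,15/7,\,135/67,\dots$. For fixed $n$, exactly $\lfloor\log_2n\rfloor+2$ rounds are needed to reach the exponent $2$. The fixed-grid and $r$-round lower bounds also hold for estimating a parameter from a noiseless reading, on an interval of invertibility revealed after the calibration.

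---

*Introduction.* Quantum sensors convert an unknown parameter into the statistics of a measurement [1]. Reading the parameter back requires the response function of the device, which on real hardware has to be measured. This calibration consumes shots, and one would like to know how many.

Huerta Alderete *et al.* [2] gave a general calibration method. For a broad class of encodings, the response of an $n$-qubit sensor is a trigonometric polynomial of degree $n$. Interpolating it at $2n+1$ equally spaced parameters, with $\mathcal O(\log^3(n)/\varepsilon^2)$ shots at each, gives absolute error $\varepsilon$ everywhere. Ijaz *et al.* [3] later compared this scheme with error mitigation under a shot budget, and found that a sensor characterized in advance performs best.

An absolute error does not say how much precision is lost. Near a dark fringe, where one outcome has almost zero probability, the slope of the response and the shot noise are both small. The sensor can remain highly sensitive there, while a small absolute error produces a large bias.

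A similar effect is known in tomography. Adaptivity improves the worst-case infidelity quadratically for a qubit [4] and in any dimension [5], and adaptive schemes with optimal scaling exist for detectors and processes [6]. Those schemes choose their measurements or probe states freely, whereas a sensor can only be probed along the curve traced out by $\theta$. In statistics, rates for binary regression on a uniform design are known to change near probabilities $0$ and $1$ [7]. The price of limited adaptivity has been studied for bandits [8] and for Gaussian state tomography [9]. To our knowledge, none of these works gives the cost of calibrating a response to its shot noise.

Here we find the worst-case cost of this task for sensors with a two-outcome measurement, for each fixed number of adaptive rounds and up to one logarithm. The results show that the dependence on accuracy of the scheme of Ref. [2] can be improved quadratically and no further. They also show how much of that gain each round of feedback delivers. The lower bound comes from explicit sensors in which one dark fringe is hidden inside another. The matching protocol finds such fringes from the zeros of high derivatives of the inferred response.

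*Results.* We use the model of Ref. [2]. A channel $\mathcal E$ prepares an $n$-qubit probe. The parameter enters through $\mathcal S_\theta(\rho)=e^{-\mathrm i\theta H/2}\rho\,e^{\mathrm i\theta H/2}$, where $H=\sum_{j=1}^nh_j$ and the $h_j$ are commuting Hermitian operators with $h_j^2=\mathbb 1$. A channel $\mathcal D$ is then followed by the measurement of an observable $O$. We assume throughout that $O^2=\mathbb 1$, as for a parity measurement. The response is

$$\mathcal R(\theta)=\mathrm{Tr}[\mathcal D\circ\mathcal S_\theta\circ\mathcal E(\rho_{\rm in})\,O].\tag{1}$$

It is a trigonometric polynomial of degree at most $n$ [2]. Shots are independent and return $\pm1$ with probability $p_\pm(\theta)=(1\pm\mathcal R(\theta))/2$. The sensor is a black box: one can only choose $\theta$ and record the outcome.

We measure errors with the statistical angle [10]

$$\varphi(\theta)=\arccos\mathcal R(\theta),\qquad\text{for which}\qquad \Delta\theta=\frac{\sqrt{1-\mathcal R(\theta)^2}}{|\partial_\theta\mathcal R(\theta)|}=\frac1{|\partial_\theta\varphi(\theta)|}.\tag{2}$$

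Here $\Delta\theta$ is the single-shot sensitivity given by error propagation. An error in $\varphi$ is therefore an error in $\theta$, expressed in units of the sensitivity.

A *$\delta$-calibration* is a protocol that, for every sensor and with probability at least $2/3$, outputs a function $\widetilde{\mathcal R}$ with values in $[-1,1]$ such that $\widetilde\varphi=\arccos\widetilde{\mathcal R}$ satisfies

$$|\widetilde\varphi(\theta)-\varphi(\theta)|\le\delta\quad\text{for all }\theta.\tag{3}$$

The true and predicted distributions of $M$ shots at $\theta$ have Bhattacharyya overlap $\cos^M[(\varphi-\widetilde\varphi)/2]$. Hence a sensor that will be read with $M$ shots calls for $\delta$ of order $M^{-1/2}$.

In an *$r$-round* protocol, the list of parameters used in each round may depend on earlier rounds and on private randomness. The cost of a protocol is its maximum total number of shots. Let $T_r(n,\delta)$ be the least cost of an $r$-round $\delta$-calibration, and let $T_\infty(n,\delta)$ be the least cost with no limit on the rounds. Our main result is the following.

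**Theorem 1.** *Let*

$$P_r=\prod_{j=1}^r(2^j+1),\qquad\gamma_r=\frac{2P_r}{P_r-1}.\tag{4}$$

*For every $r\ge1$ there are constants $c_r,C_r,\delta_r>0$ such that, for all $n\ge2^{r-1}$ and $\delta\le\delta_r$,*

$$c_r\,n\,\delta^{-\gamma_r}\le T_r(n,\delta)\le C_r\,n\,\delta^{-\gamma_r}\log(n/\delta).\tag{5}$$

*If instead $n<2^{r-1}$, then $T_r(n,\delta)\in\mathcal O(\delta^{-2-\epsilon})$ for every fixed $\epsilon>0$.*

All proofs are in the Supplemental Material (SM). Since $\gamma_r>2$, no fixed number of rounds gives the usual $\delta^{-2}$ scaling for all sensor sizes. The excess nevertheless falls very quickly, as $\gamma_r-2\in\Theta(2^{-r(r+1)/2})$.

Even with one round, the exponent $3$ requires many more than $2n+1$ distinct parameters.

**Theorem 2.** *There are constants $c,\delta_0>0$ such that, for all $n$ and $\delta\le\delta_0$, a one-round $\delta$-calibration that uses at most $K$ distinct parameters costs at least $c\,n^2/(K\delta^4)$ shots.*

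For $K=2n+1$ this is $\Omega(n\delta^{-4})$, however the data are processed. Conversely, absolute error $\delta^2/5$ implies Eq. (3) after clipping to $[-1,1]$. The scheme of Ref. [2] thus meets this bound up to logarithms.

The same interpolation becomes nearly optimal if its nodes are allowed to move between rounds.

**Theorem 3.** *There are constants $c,C,\delta_0>0$ such that, for all $n$ and $\delta\le\delta_0$,*

$$c\,n\,\delta^{-2}\le T_\infty(n,\delta)\le C\,n\,\delta^{-2}\log(n/\delta).\tag{6}$$

*The upper bound uses $\mathcal O(\log(1/\delta))$ rounds, each a trigonometric interpolation at $2n+1$ nodes.*

Together, Theorems 1 and 3 fix the amount of feedback that a sensor of a given size requires.

**Corollary 1.** *For fixed $n$, the least $r$ for which $T_r(n,\delta)=\delta^{-2+o(1)}$ as $\delta\to0$ is $\lfloor\log_2n\rfloor+2$.*

The table collects the worst-case costs, without logarithmic factors.

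| Choice of parameters | Shots for error $\delta$ | Shots for $\delta=M^{-1/2}$ |
|---|---|---|
| $2n+1$ equally spaced nodes | $n\delta^{-4}$ | $nM^2$ |
| One round | $n\delta^{-3}$ | $nM^{3/2}$ |
| Two rounds ($n\ge2$) | $n\delta^{-15/7}$ | $nM^{15/14}$ |
| Three rounds ($n\ge4$) | $n\delta^{-135/67}$ | $nM^{135/134}$ |
| Unlimited rounds | $n\delta^{-2}$ | $nM$ |

These bounds also limit the estimation of an unknown parameter $\theta'$. Suppose that, after the calibration shots, one is given a closed interval $\Theta\ni\theta'$ on which $\mathcal R$ is strictly monotone, together with the exact value $\mathcal R(\theta')$. Let $\sigma_\Theta$ be the supremum of $\Delta\theta$ over the interior of $\Theta$. A *$\delta$-inversion* is a protocol that then outputs $\theta^*$ with $|\theta^*-\theta'|\le\delta\sigma_\Theta$. It must succeed with probability at least $2/3$ for every sensor, $\Theta$ and $\theta'$.

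**Corollary 2.** *The upper bounds of Theorems 1 and 3 and the lower bounds of Theorems 1 and 2 also hold for $\delta$-inversion, under the same hypotheses and with different constants.*

*Hidden dark fringes.* We now describe informally where the exponents come from. Let $y$ be the parameter in units of $1/n$, and suppose that $N$ shots are available per unit length. The probabilities $y^2$ and $y^2+b$ differ in angle by about $\sqrt b$, but only in a window of width $\sqrt b$. A single round does not know where this window is, so it needs $Nb^{3/2}\gtrsim1$. This gives the exponent $3$. A coarse grid misses the window altogether and needs $Nb^2\gtrsim1$, which gives the exponent $4$.

A second round would normally aim at the window. To prevent this, consider

$$y^4-4z^3y+3z^4=(y-z)^2(y^2+2zy+3z^2),\qquad z\sim N^{-1/5}.\tag{7}$$

This function has a dark fringe at $z$, but the first round cannot reliably tell it from $y^4$. The second round must then spread its shots over all possible $z$, and it misses an added constant $b\sim N^{-14/15}$. This gives the exponent $15/7$. The quartic zero can in turn be hidden inside a zero of order eight, and so on.

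The protocol shows that the order must double at each step. A zero of order $q$ is a simple zero of the $(q-1)$th derivative. Inside a dark region of order $k$, the derivatives of order at least $k/2$ can be learned from the bright flanks. Only zeros of order at most $k/2$ can therefore stay hidden in it.

*Conclusions.* We have determined, up to logarithms, the worst-case cost of calibrating a binary sensor to its shot noise with any fixed number of rounds. Abandoning the fixed grid lowers the exponent from $4$ to $3$. One round of feedback lowers it to $15/7$, and unlimited feedback lowers it to $2$.

The lower bounds with exponent above $2$ concern sensors whose fringes can be dark on the scale $\delta^2$. If a noise floor $1-\mathcal R^2\ge v_0>0$ is promised, absolute error of order $\delta\sqrt{v_0}$ suffices, and the scheme of Ref. [2] has exponent $2$ with a prefactor $1/v_0$. Detector noise likewise changes the value of adaptivity in tomography [11]. We have not optimized the dependence of the constants on $r$. The logarithmic gap in Eq. (5) and the cost for measurements with many outcomes remain open.

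---

# Supplemental Material

Section I collects conventions and standard facts. Sections II and III prove the lower and upper bounds of Theorem 1. Section IV proves Theorem 2, Section V proves Theorem 3 and Corollary 1, and Section VI proves Corollary 2.

## I. Framework

The positive constants $c,C$ may change from line to line. They may depend on $r$, and in Section III on an integer $P$, but not on $n$, $\delta$ or the sensor. We use a scale parameter $N$. Since $\delta$ is small, $N$ may be assumed larger than any such constant. We put

$$k_j=2^{r+1-j}\quad(1\le j\le r),\qquad\text{so that}\qquad k_1=2^r,\quad k_r=2,\quad\prod_j(k_j+1)=P_r.$$

We use three classical facts about a real trigonometric polynomial $f$ of degree at most $k$ [12].

- It satisfies $\|f'\|_\infty\le k\|f\|_\infty$ (Bernstein's inequality).
- If it is not identically zero, it has at most $2k$ zeros per period, counted with multiplicity.
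- If it is nonnegative, it equals $|\sum_{l=0}^kq_le^{\mathrm il\theta}|^2$ for some complex $q_l$ (Fejér–Riesz).

For $u,u'\ge0$ we have

$$(\sqrt u-\sqrt{u'})^2\le\min\{|u-u'|,\ (u-u')^2/u\}.\tag{S1}$$

Total variation distance is at most Hellinger distance, whose square is subadditive over products [13]. Hence two sequences of independent bits with means $u_t,u'_t\le1/2$ satisfy

$$\mathrm{TV}\le\Big[2\sum_t\big(\sqrt{u_t}-\sqrt{u'_t}\big)^2\Big]^{1/2}.\tag{S2}$$

Finally, let $\widetilde p_\pm=(1\pm\widetilde{\mathcal R})/2$ and $a>0$. Then

$$|\widetilde p_\pm-p_\pm|\le a\sqrt{p_\pm}+a^2\ \text{ for both signs}\quad\Longrightarrow\quad|\widetilde\varphi-\varphi|\le2\pi a.\tag{S3}$$

Indeed, treating $\sqrt{p_\pm}\ge a$ and $\sqrt{p_\pm}<a$ separately, Eq. (S1) gives $|\sqrt{\widetilde p_\pm}-\sqrt{p_\pm}|\le2a$. Also $(\sqrt{p_+},\sqrt{p_-})=(\cos\frac\varphi2,\sin\frac\varphi2)$, and two such unit vectors are at distance at least $\sqrt2\,|\widetilde\varphi-\varphi|/\pi$.

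## II. Proof of Theorem 1: lower bound

**Theorem 1 (lower bound).** *For $n\ge2^{r-1}$ and $\delta\le\delta_r$, we have $T_r(n,\delta)\ge c_rn\delta^{-\gamma_r}$.*

### A. Nested dark fringes

Set $X_0=N$ and $d_0=1$. For $1\le j\le r$, define

$$X_j=X_{j-1}^{1/(k_j+1)},\qquad d_j=\frac{d_{j-1}}{X_j},\qquad b_j=\frac{X_j}N,\qquad a_j=\frac{b_j}{d_j^{k_j}}.$$

Every $X_j$ is at least $X_r=N^{1/P_r}$, which is large. Direct substitution gives

$$a_1=1,\qquad a_{j+1}=a_jd_j^{k_{j+1}},\qquad\frac{b_jd_j}{d_{j-1}}=\frac1N,\qquad b_r=N^{-2/\gamma_r}.\tag{S4}$$

We build a random *chain* of polynomials. Let $y_1=0$ and $f_1(y)=y^{k_1}$. For $j<r$, draw $y_{j+1}$ uniformly from $[y_j+d_j/2,\,y_j+d_j]$. Let $f_{j+1}$ be $f_j$ minus its Taylor polynomial of degree $k_{j+1}-1$ at $y_{j+1}$. Finally, put $f_{r+1}=f_r+b_r$. For $j\le r$, the polynomial $f_j$ depends only on $y_1,\dots,y_j$, and $|y_j|\le2d_1$.

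**Lemma 1.** *For $1\le j\le r$ and real $y$, the following hold.*

(a) *$f_j^{(l)}(y)\ge c\,a_j|y-y_j|^{k_j-l}$ for even $l$ with $0\le l<k_j$.*

(b) *$|f_j^{(l)}(y)|\le C a_j|y-y_j|^{k_j-l}$ for $0\le l\le k_j$, provided $|y-y_j|\le d_{j-1}$.*

(c) *$\big(\sqrt{f_j(y)}-\sqrt{f_{j+1}(y)}\big)^2\le Cb_j\,(1+|y-y_j|/d_j)^{-2}$.*

(d) *$0\le f_j(y)\le C(|y|+d_1)^{k_1}$, and the same holds for $f_{r+1}$.*

*Proof.* Parts (a) and (b) are clear for $j=1$. Assume them for some $j<r$, and write $k=k_{j+1}=k_j-k_{j+1}$ and $z=y_{j+1}$. We have $f_{j+1}^{(k)}=f_j^{(k)}$, and for $l<k$,

$$f_{j+1}^{(l)}(y)=\frac{(y-z)^{k-l}}{(k-l-1)!}\int_0^1(1-\tau)^{k-l-1}f_j^{(k)}\big(z+\tau(y-z)\big)\,d\tau.\tag{S5}$$

Since $k$ is even, (a) gives $f_j^{(k)}(u)\ge ca_j|u-y_j|^k$ for all $u$. All norms on affine functions are equivalent, so

$$\int_0^1(1-\tau)^{k-l-1}|u_0+\tau u_1|^k\,d\tau\ge c|u_0|^k\quad\text{for all real }u_0,u_1.$$

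Take $u_0=z-y_j\ge d_j/2$ and $u_1=y-z$. The integral in Eq. (S5) is then at least $ca_jd_j^k=ca_{j+1}$, which proves (a) for $j+1$.

If $|u-z|\le d_j$, then $|u-y_j|\le2d_j\le d_{j-1}$, so $|f_j^{(k)}(u)|\le Ca_{j+1}$. With Eq. (S5), this proves (b) for $j+1$.

Next let $w=|y-y_j|/d_j$. For $j<r$ and $l\le k_j$, part (b) gives $|f_j^{(l)}(y_{j+1})|\le Cb_jd_j^{-l}$. Summing the Taylor polynomial yields

$$|f_j(y)-f_{j+1}(y)|\le Cb_j(1+w)^{k_j/2-1}.\tag{S6}$$

This also holds for $j=r$. For $w\le1$, (c) follows from the first bound in Eq. (S1). For $w>1$, it follows from the second, because $f_j\ge cb_jw^{k_j}$ by (a).

Nonnegativity in (d) follows from (a). Equation (S4) gives $a_j\le d_1^{k_1-k_j}$, so the right side of Eq. (S6) is at most

$$Ca_j(d_j+|y-y_j|)^{k_j}\le C(|y|+d_1)^{k_1}.$$

Summing over $j$ proves (d). ∎

### B. Embedding in an $n$-qubit sensor

Let $m=2^{r-1}$ and $\nu=\lfloor(n+1)/(m+1)\rfloor$. Since $n\ge m$, we have $\nu\ge\max\{1,cn\}$. Given an offset $\theta_0$, define *sites* $\theta_i=\theta_0+2\pi i/\nu$ for $0\le i<\nu$, and put

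$$W_i(\theta)=\frac{\sin^2[\nu(\theta-\theta_i)/2]}{\nu^2\sin^2[(\theta-\theta_i)/2]},\qquad y(\theta)=\tan\frac{\nu(\theta-\theta_0)}2.$$

For a member $g$ of a chain, let $F_g(y)=\lambda g(y)/(1+y^2)^m$, extended continuously to $y=\infty$. By Lemma 1(d), we can fix a constant $0<\lambda\le1$ such that $F_g\le1/(m+1)\le1/2$ always holds.

**Lemma 2.** *The weights satisfy $\sum_iW_i=1$. For any chain members $g_0,\dots,g_{\nu-1}$, there is an $n$-qubit sensor with $H=\sum_jZ_j$ and*

$$p_-(\theta)=\sum_iW_i(\theta)\,F_{g_i}(y(\theta)).\tag{S7}$$

*Proof.* Write $|w\rangle$ for a fixed computational basis state of Hamming weight $w$. Up to a global phase, the encoding multiplies it by $e^{\mathrm iw\theta}$. Use one register of $\nu-1$ qubits and another of $m\nu$ qubits, and leave the remaining qubits in $|0\rangle$. Prepare the registers so that the encoded states are

$$|\alpha_\theta\rangle=\frac1{\sqrt\nu}\sum_{w=0}^{\nu-1}e^{\mathrm iw\theta}|w\rangle,\qquad|\psi_\theta\rangle=\frac1{\sqrt{m+1}}\sum_{l=0}^me^{\mathrm il\nu\theta}|l\nu\rangle.$$

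The vectors $|\alpha_{\theta_i}\rangle$ form an orthonormal basis of the span of $|0\rangle,\dots,|\nu-1\rangle$, and $|\langle\alpha_{\theta_i}|\alpha_\theta\rangle|^2=W_i(\theta)$. Hence the weights sum to one.

The function $F_{g_i}(y(\theta))$ is a nonnegative trigonometric polynomial of degree at most $m$ in $\nu\theta$. Its Fejér–Riesz coefficients satisfy $\sum_l|q_l|^2\le1/(m+1)$, since this sum is its mean value. It therefore equals $|\langle v_i|\psi_\theta\rangle|^2$ for a vector with $\|v_i\|\le1$.

The operator $\Pi=\sum_i|\alpha_{\theta_i}\rangle\langle\alpha_{\theta_i}|\otimes|v_i\rangle\langle v_i|$ satisfies $0\le\Pi\le\mathbb 1$. Let $\mathcal D$ write the outcome of the measurement $\{\mathbb 1-\Pi,\Pi\}$ onto one qubit, and take $O=Z$. ∎

We draw a random sensor of this form. The offset $\theta_0$ is uniform on the circle. Each site $i$ receives an independent chain and an independent fair bit $\beta_i$, and $g_i$ is the member $f_{r+\beta_i}$ of that chain. We also draw an independent, uniformly random site $I$. From now on, $f_j$ and $y_j$ refer to site $I$.

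### C. The last bit stays hidden

The next argument changes the instance one round at a time, as is common in lower bounds for batched experiments [8].

**Lemma 3.** *Run an $r$-round protocol of cost $T\le c\nu N$ on the random sensor. Afterwards reveal $\theta_0$, $I$, all chains, and all bits except $\beta_I$. If $c$ is small enough, every guess of $\beta_I$ is correct with probability less than $2/3$.*

*Proof.* By Eq. (S7), a shot at $\theta$ can be generated in two steps. First draw a label $i$ with probability $W_i(\theta)$. Then return $-1$ with probability $F_{g_i}(y(\theta))$. Call a shot *relevant* if its label is $I$. Since $I$ is independent of the run, the expected number of relevant shots is at most $T/\nu$.

In each round, draw all labels before the outcomes. Abort and guess at random if the labels would bring the number of relevant shots above $L=100T/\nu$. By Markov's inequality, this changes the success probability by at most $1/100$.

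Compare this experiment with a *hybrid* that has the same abort rule, but answers the relevant shots of round $j$ using $f_j$ in place of $g_I$. The hybrid never uses $\beta_I$, so its success probability is $1/2$.

Couple the two experiments by giving them the same hidden variables and private randomness. While their histories agree, give them the same labels and couple each round's outcomes optimally. By Eq. (S2), the triangle inequality and Lemma 1(c), the conditional probability that they first differ in round $j$ is at most $C\sqrt{S_j}$, where

$$S_j=\sum_{\text{relevant shots of round }j}\ \sum_{l=j}^r b_l\Big(1+\frac{|y(\theta)-y_l|}{d_l}\Big)^{-2}.\tag{S8}$$

We evaluate $S_j$ in the hybrid, and set it to zero if the run aborts in or before round $j$.

In the hybrid, the parameters and labels of rounds up to $j$ depend on the chain at $I$ only through $y_1,\dots,y_{j-1}$. Let $l\ge\max\{j,2\}$. Given those parameters and labels, $\theta_0$, $I$ and $y_1,\dots,y_{l-1}$, the variable $y_l$ still has density at most $2/d_{l-1}$. The corresponding term of Eq. (S8) thus has conditional mean at most $4b_ld_l/d_{l-1}=4/N$.

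It remains to treat $l=j=1$. The parameters of round 1 are independent of $\theta_0$, so each $y(\theta)$ is Cauchy distributed, with density at most $1/\pi$. Given $\theta$ and $\theta_0$, the shot is relevant with probability $1/\nu$. These terms therefore contribute at most $(T/\nu)\,b_1d_1\le L/N$ in expectation.

Thus $\mathbb E S_j\le CL/N$ for every $j$. By Jensen's inequality, the original success probability is at most $\frac12+\frac1{100}+C\sqrt{L/N}$. This is below $2/3$ for small $c$. ∎

*Proof of the lower bound.* Consider $|\theta-\theta_I|<\pi/\nu$, and put $v=\nu(\theta-\theta_I)/2$, so that $y=\tan v$. Then $W_I\ge(\sin v/v)^2\ge\cos^2v\ge1-y^2$. For $|y|\le Cd_1$, Eq. (S7) and Lemma 1(d) give

$$p_-=\omega(y)\,[f_r(y)+\beta_Ib_r]+\chi(y),\qquad\frac\lambda2\le\omega\le\lambda,\qquad0\le\chi\le Cd_1^2b_1=\frac{Cd_1}N.\tag{S9}$$

Here $\omega=\lambda W_I/(1+y^2)^m$, and $\chi$ is the contribution of the other sites. Note that $\chi/b_r\to0$ as $N\to\infty$.

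At $y=y_r$ we have $p_-=\chi$ if $\beta_I=0$, and $p_-\ge\lambda b_r/2$ if $\beta_I=1$. Since $\varphi=2\arcsin\sqrt{p_-}$, the two angles differ by at least $c'\sqrt{b_r}$ for a constant $c'>0$.

Choose $N$ so that $\delta=c'\sqrt{b_r}/3$. A $\delta$-calibration, together with the revealed data, then determines $\beta_I$ with probability at least $2/3$. Lemma 3 and Eq. (S4) give $T>c\nu N\ge c_rn\delta^{-\gamma_r}$. ∎

## III. Proof of Theorem 1: upper bound

We prove both upper bounds at once.

**Theorem 1 (upper bound).** *Let $P=P_r$, or let $P$ be any odd integer at least $P_r$ if $n<2^{r-1}$. Then, for small enough $\delta$,*

$$T_r(n,\delta)\le Cn\,\delta^{-2P/(P-1)}\log(n/\delta).$$

Taking $P$ large gives the last sentence of Theorem 1. In this section we set

$$N=(2\pi/\delta)^{2P/(P-1)},\qquad X=N^{1/P},\qquad h=1/X,\qquad D=P+1.$$

We also set $X_r=X$ and $X_{j-1}=X_j^{k_j+1}$. For $P=P_r$ these are the numbers $X_j$ of Section II, with $X_0=N$. The integer $D$ is even, and $N(Ch)^D=C^D/X$ tends to zero for every constant $C$.

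### A. The local profile of a response

We use the coordinate $x=n\theta$, modulo $2\pi n$. Let $Q=Np_+$ or $Q=Np_-$. Everything below applies to both signs. Every estimate $\widetilde{\mathcal R}$ will be a trigonometric polynomial of degree at most $n$ in $\theta$, with values in $[-1,1]$, and $\widetilde Q$ is defined from it in the same way. Bernstein's inequality gives $|Q^{(k)}|,|\widetilde Q^{(k)}|\le N$ for all $k$.

Fix a point $x$, and define

$$c_k=\frac{Q^{(k)}(x)}{k!},\qquad e_k=\frac{(\widetilde Q-Q)^{(k)}(x)}{k!},$$

$$\Phi(s)=\max\{1,\ c_0,\ |c_2|s^2,\ |c_4|s^4,\ \dots,\ |c_{D-2}|s^{D-2}\}.$$

Let $\kappa(s)$ be the largest exponent of $s$ among the terms attaining the maximum. It is even, nondecreasing and right-continuous. It is also the right derivative of $\log\Phi$ with respect to $\log s$. Hence, for $s\le t$,

$$\Phi(t)\ge\Phi(s)(t/s)^{\kappa(s)},\qquad\text{and}\qquad\Phi(t)\le\Phi(s)(t/s)^k\ \text{ if }\kappa\le k\text{ on }[s,t).\tag{S10}$$

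If $Ns^D\le1$, then

$$\sup_{|u|\le s}Q(x+u)\le C\Phi(s),\qquad|c_k|s^k\le C\Phi(s)\quad\text{for all }k<D.\tag{S11}$$

For the first bound, nonnegativity gives $Q(x+u)\le Q(x+u)+Q(x-u)$. The odd Taylor terms cancel in this sum, and the remainder is at most $2Ns^D$. The second bound follows from the first by equivalence of norms on polynomials of degree below $D$.

### B. One round of measurements

A round is specified by a family $\mathcal J$ of at most $Cn$ intervals, each of length at most $2$. Let $\eta\le1$ be a small constant, fixed below. For each $J\in\mathcal J$, take $M_0=\lceil C\eta^{-2}N\log(nN)\rceil$ shots at independent uniform points of $J$.

Cut $J$ into $\lceil N^2\rceil$ equal cells. For each interval $U$ made of cells and each sign, let $\widehat\mu$ be the fraction of these shots that fall in $U$ and return that sign. Its mean is $\mu=|J|^{-1}\int_Up_\pm$. The Chernoff bound gives

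$$\Pr\big(|\sqrt{\widehat\mu}-\sqrt\mu|>a\big)\le2e^{-M_0a^2}.$$

There are $\mathcal O(nN^4)$ choices of $J$, $U$ and sign. With probability at least $1-1/(3r)$, all of them therefore satisfy $|\sqrt{\widehat\mu}-\sqrt\mu|\le\eta/(4\sqrt N)$.

The estimate of the round is any trigonometric polynomial of degree at most $n$, with values in $[-1,1]$, whose own values of $\mu$ satisfy these inequalities. If there is none, the estimate is zero. On the event just described, the true response is a valid choice. We assume that this event occurs in all $r$ rounds, which has probability at least $2/3$.

An arbitrary interval $U\subseteq J$ lies between two intervals made of cells whose values of $\mu$ differ by at most $2/N^2$. Consequently,

$$\Big|\Big(\int_U\widetilde Q\Big)^{1/2}-\Big(\int_UQ\Big)^{1/2}\Big|\le\eta\sqrt{|J|}\qquad\text{for all intervals }U\subseteq J\in\mathcal J.\tag{S12}$$

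**Lemma 4.** *Given constants $B\ge1$ and $\zeta>0$, the following holds for small enough $\eta$ and large enough $N$. Suppose that $s\le h$, $G\ge X$, and $[x-s,x+s]\subseteq J\in\mathcal J$ with $|J|\le BGs$. Then*

$$|e_k|s^k\le\zeta\sqrt{G\max\{G,\Phi(s)\}}\qquad\text{for all }k<D.$$

*Proof.* Write $Y=\sqrt{G\max\{G,\Phi(s)\}}$, so that $Y\ge X$. For each interval $U\subseteq[x-s,x+s]$, Eqs. (S11) and (S12) give

$$\Big|\int_U(\widetilde Q-Q)\Big|\le2\eta\Big(|J|\int_UQ\Big)^{1/2}+\eta^2|J|\le C\eta BsY.$$

On $[x-s,x+s]$, the function $\widetilde Q-Q$ is within $2Ns^D\le2$ of its Taylor polynomial of degree $D-1$. The largest absolute integral over a subinterval of $[-1,1]$ is a norm on polynomials of degree below $D$. Rescaling and comparing norms gives $|e_k|s^k\le C\eta BY+C$. This is at most $\zeta Y$ for small $\eta$ and large $X$. ∎

The next lemma shows that accuracy in the high derivatives alone is enough to locate a dark region.

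**Lemma 5.** *There are constants $A\ge1$ and $0<\zeta\le1$, depending only on $D$, for which the following holds at large $N$. Suppose that $t\le h$, $\kappa(t)\ge2$, and*

$$|e_k|t^k\le\zeta\Phi(t)\qquad\text{for }\kappa(t)-1\le k<D.\tag{S13}$$

*Then, for some even $q$ with $2\le q<D$, the function $\widetilde Q^{(q-1)}$ has a simple zero $z$ such that*

$$|z-x|\le At,\qquad\Phi(t)/A\le|\widetilde Q^{(q)}(z)|\,t^q\le A\Phi(t).\tag{S14}$$

*Proof.* Let $\Lambda$ be a large constant. Consider the $D/2$ scales $t\Lambda^{2i}$ with $0\le i<D/2$. On them, the nondecreasing function $\kappa$ takes at most $D/2-1$ values. Two consecutive scales, say $\tau/\Lambda$ and $\tau\Lambda$, therefore share a value $q\ge\kappa(t)$. It follows that

$$t\le\tau\le\Lambda^Dt,\qquad\Phi(\tau)=|c_q|\tau^q,\qquad\Phi(\tau\Lambda^{\pm1})=\Lambda^{\pm q}\Phi(\tau).$$

Apply Eq. (S11) at scale $\tau/\Lambda$ when $k<q$, and at scale $\tau\Lambda$ when $q<k<D$. In both cases, $|c_k|\tau^k\le C\Phi(\tau)/\Lambda$.

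Take $\zeta=\Lambda^{-D^2-1}$. Then Eq. (S13) gives $|e_k|\tau^k\le\Phi(\tau)/\Lambda$ for $q-1\le k<D$. For large $N$ we also have $N\tau^D\le\Phi(\tau)/\Lambda$. Taylor's theorem now gives, for $|u|\le\tau$,

$$\widetilde Q^{(q-1)}(x+u)=q!\,c_q\,[u+\mathcal O(\tau/\Lambda)],\qquad\widetilde Q^{(q)}(x+u)=q!\,c_q\,[1+\mathcal O(1/\Lambda)].$$

The implied constants depend only on $D$. Fix $\Lambda$ so that the two error terms are at most $\tau/2$ and $1/2$, respectively. Then $\widetilde Q^{(q-1)}$ has a simple zero $z$ with $|z-x|\le\tau$, and $|\widetilde Q^{(q)}(z)|\tau^q$ is within a constant factor of $\Phi(\tau)$. Since $\Phi(t)\le\Phi(\tau)\le\Lambda^{D^2}\Phi(t)$, Eq. (S14) follows. ∎

### C. The protocol

Take $A$ and $\zeta$ from Lemma 5, put $B=4A^3$, and then take $\eta$ from Lemma 4.

Every family $\mathcal J_j$ contains the *background* intervals $[i-1,i+1]$, for integers $0\le i\le\lceil2\pi n\rceil$. The family $\mathcal J_1$ contains nothing else.

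Given the estimate $\widetilde Q$ of round $j$, we complete $\mathcal J_{j+1}$ as follows. For each even $q$ with $2\le q<D$, and each simple zero $z$ of $\widetilde Q^{(q-1)}$, add the intervals with center $z$ and radius $2A^2\rho$, where

$$\rho\in\Big\{X^{-1},\,X^{-2},\,\dots,\,X^{-P},\ \big(X_j/|\widetilde Q^{(q)}(z)|\big)^{1/q}\Big\}.\tag{S15}$$

Omit intervals of radius above $1$. The two signs give the same intervals, and each derivative has at most $2n$ simple zeros. Each family thus has at most $Cn$ members, and the total cost is at most $CnN\log(nN)$, as claimed. The output is the estimate of round $r$.

Call a pair $(x,s)$ *$j$-critical* if $s\le h$, $\Phi(s)\ge X_j$ and $\kappa(s)\ge k_j$. This notion depends only on the true response. A critical pair has $s\ge1/N$, because $1\le\Phi(s)\le Ns^{\kappa(s)}$.

**Lemma 6.** *For $1\le j\le r$ and every $j$-critical pair $(x,s)$, some $J\in\mathcal J_j$ contains $[x-s,x+s]$ and has $|J|\le BX_js$.*

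*Proof.* We use induction on $j$.

*Base case.* Suppose first that $P=P_r$. A 1-critical pair satisfies $X_1\le Ns^{k_1}=X_1^{k_1+1}s^{k_1}$. Hence $s\ge1/X_1$, and a background interval suffices.

Suppose instead that $2n<k_1$, so that $n$ is bounded in terms of $r$. The even part of $u\mapsto Q(x+u)$ lies in the span of $\cos(lu/n)$ for $0\le l\le n$. By a Vandermonde determinant, $c_0,c_2,\dots,c_{2n}$ are coordinates on this span. Hence $|c_k|\le C\max_{l\le n}|c_{2l}|$ for even $k<D$. For such $k>2n$ and for $s\le h$, this gives $|c_k|s^k\le Ch^2\Phi(s)<\Phi(s)$. Thus $\kappa(s)\le2n$, and no pair is 1-critical.

*Inductive step.* Assume the claim for some $j<r$, and let $(x,s)$ be $(j+1)$-critical. Let $t$ be the least scale in $[s,h]$ with $\Phi(t)\ge X_j$, or let $t=h$ if there is none. By Eq. (S10), $\Phi(X_{j+1}s)\ge X_{j+1}^{1+k_{j+1}}=X_j$. Therefore

$$s\le t\le X_{j+1}s,\qquad\kappa(t)\ge k_{j+1}=k_j/2.$$

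We claim that the estimate of round $j$ satisfies Eq. (S13). If $t=h$, this follows from Lemma 4 with a background interval and $G=X$, because $\Phi(h)\ge X$.

If $t<h$, then $\Phi(t)\ge X_j$. Let $u$ be the least scale in $[t,h]$ with $\kappa(u)\ge k_j$, or let $u=h$ if there is none. Lemma 4 applies at scale $u$ with $G=X_j$, by the induction hypothesis in the first case and by a background interval in the second. Since $\kappa$ is even, $\kappa\le k_j-2$ on $[t,u)$. For $k_j/2-1\le k<D$, Eq. (S10) then gives

$$|e_k|t^k\le\zeta\sqrt{X_j\Phi(u)}\,\Big(\frac tu\Big)^k\le\zeta\sqrt{X_j\Phi(t)}\,\Big(\frac tu\Big)^{k-k_j/2+1}\le\zeta\Phi(t).$$

This proves the claim, so Lemma 5 provides $q$ and $z$.

We next find a value $\rho$ in Eq. (S15) with $t/A\le\rho\le A\min\{h,X_{j+1}s\}$.

- If $t=h$, take $\rho=X^{-1}=h$.
- If $t=s<h$, take the smallest listed power $X^{-i}$ that is at least $s$. Since $X^{-P}\le s<X^{-1}$, it exists and is at most $Xs$.
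- If $s<t<h$, then $\Phi(t)=X_j$ by continuity. By Eq. (S14), the last entry of Eq. (S15) lies in $[t/A,At]$.

The interval with center $z$ and radius $2A^2\rho$ is not omitted, because $2A^3h\le1$ for large $N$. Its radius is at least $2At\ge|z-x|+s$, so it contains $[x-s,x+s]$. Its length is at most $4A^3X_{j+1}s=BX_{j+1}s$. ∎

*Proof of the upper bound.* Fix $x$ and a sign. Let $u$ be the least scale for which $(x,u)$ is $r$-critical, or let $u=h$ if there is none. Since $k_r=2$, every $s<u$ has $\Phi(s)<X$ or $\kappa(s)=0$. By continuity, $\Phi(u)\le\max\{X,Q(x)\}$.

Lemma 4 applies to round $r$ at scale $u$ with $G=X$, by Lemma 6 or by a background interval. Its case $k=0$ gives

$$|\widetilde Q(x)-Q(x)|\le\sqrt{XQ(x)}+X.$$

Divide by $N$ and apply Eq. (S3) with $a=\sqrt{X/N}$. This yields $|\widetilde\varphi-\varphi|\le2\pi\sqrt{X/N}=\delta$ at every point. ∎

## IV. Proof of Theorem 2

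**Theorem 2.** *For $\delta\le\delta_0$, a one-round $\delta$-calibration that uses at most $K$ distinct parameters costs at least $cn^2/(K\delta^4)$ shots.*

*Proof.* Use the sensors of Section II with $r=1$ and $I=0$. Keep $\theta_0$ and $\beta_0$ random, and set all other bits to zero. With $u=\theta-\theta_0\in[-\pi,\pi]$, Eq. (S7) becomes

$$p^{(\beta_0)}_-=\lambda\sin^2(\nu u/2)+\beta_0\,\lambda b_1W_0\cos^2(\nu u/2).$$

As at the end of Section II, a $\delta$-calibration with $\delta=c'\sqrt{b_1}/3$ determines $\beta_0$ with probability at least $2/3$ once $\theta_0$ is revealed. By Eq. (S1) and $W_0\le1$,

$$\Big(\sqrt{p_-^{(1)}}-\sqrt{p_-^{(0)}}\Big)^2\le\frac{b_1^2W_0}{\sin^2(\nu u/2)}=\frac{b_1^2}{\nu^2\sin^2(u/2)}.$$

The outer inequality extends by continuity to all $u\ne0$.

The parameters are chosen independently of $\theta_0$. With probability at least $9/10$, all of them therefore have $|u|\ge\pi/(10K)$. The contribution of this range to the mean of the last expression over a uniform $u$ is at most $Cb_1^2K/\nu^2$.

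By Eq. (S2) and Jensen's inequality, the mean total variation distance between the records for $\beta_0=0$ and $\beta_0=1$ is at most

$$\frac1{10}+C\sqrt{TKb_1^2/\nu^2}.$$

Guessing $\beta_0$ with probability $2/3$ requires this mean to be at least $1/3$. Hence $T\ge c\nu^2/(Kb_1^2)\ge cn^2/(K\delta^4)$. ∎

## V. Proof of Theorem 3 and Corollary 1

**Theorem 3.** *For $\delta\le\delta_0$, we have $cn\delta^{-2}\le T_\infty(n,\delta)\le Cn\delta^{-2}\log(n/\delta)$. The upper bound uses $\mathcal O(\log(1/\delta))$ interpolations at $2n+1$ nodes each.*

We first choose nodes that match a prescribed variance. The argument is Fejér's [14], and weighted versions of it are classical in optimal design [15]. We include it for completeness.

**Lemma 7.** *Let $V>0$ be a trigonometric polynomial of degree at most $2n$. There are distinct nodes $\theta_1,\dots,\theta_{2n+1}$ whose trigonometric Lagrange polynomials $\ell_k$, of degree at most $n$, satisfy*

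$$\sum_k\ell_k(\theta)^2\,V(\theta_k)=V(\theta)\qquad\text{for all }\theta.$$

*Proof.* Choose the nodes to maximize the absolute determinant of the interpolation matrix divided by $\prod_k\sqrt{V(\theta_k)}$. The maximum is positive, so the nodes are distinct.

Replacing $\theta_k$ by $\theta$ multiplies the determinant by $\ell_k(\theta)$. Hence $V-\ell_k^2V(\theta_k)\ge0$, with equality at $\theta_k$, so this function vanishes there to second order. So does every $\ell_i^2$ with $i\ne k$. Thus $V-\sum_k\ell_k^2V(\theta_k)$ has at least $4n+2$ zeros with multiplicity. Its degree is at most $2n$, so it is zero. ∎

*Proof of the upper bound.* Put $v=1-\mathcal R^2$ and $\varepsilon_j=2^{-j}$. Run rounds $j=0,1,\dots$, ending with the first for which $\varepsilon_j\le\delta/2$. Before round $j$ we will know a trigonometric polynomial $V_j$ of degree at most $2n$ with

$$v+\varepsilon_j^2\le V_j\le12(v+\varepsilon_j^2).\tag{S16}$$

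We start from $V_0=2$. In round $j$, take $M_j=\lceil C\varepsilon_j^{-2}\log(n/\delta)\rceil$ shots at each node given by Lemma 7 for $V_j$. Let $\widetilde{\mathcal R}_j$ interpolate the sample means, and put $E=\widetilde{\mathcal R}_j-\mathcal R$.

For fixed $\theta$, the error $E(\theta)$ is a sum of independent centered variables. By Lemma 7 and Eq. (S16), their total variance is at most $V_j(\theta)/M_j$. Each is bounded by $2|\ell_k(\theta)|/M_j\le2\sqrt{V_j(\theta)}/(\varepsilon_jM_j)$. Bernstein's concentration inequality gives

$$\Pr\Big(|E(\theta)|>\tfrac1{70}\,\varepsilon_j\sqrt{V_j(\theta)}\Big)\le2e^{-c\varepsilon_j^2M_j}.$$

Take a union bound over all rounds and over grids of $\mathcal O(n/\varepsilon_j^2)$ points with spacing at most $\varepsilon_j^2/(48n)$. For $C$ large, with probability at least $2/3$ no grid point violates the bound.

Since $V_j\le24$, the derivative bound shows that $V_j$ changes by at most $\varepsilon_j^2\le\min V_j$ within a grid cell. It also shows that $E$ changes by at most $\varepsilon_j^2\|E\|_\infty/48$ there, and hence that $\|E\|_\infty\le6\varepsilon_j/70$. For every $\theta$ we obtain

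$$|E|\le\tfrac2{70}\,\varepsilon_j\sqrt{V_j}\le\tfrac1{10}\,\varepsilon_j\sqrt{v+\varepsilon_j^2}.\tag{S17}$$

It follows that $|\widetilde{\mathcal R}_j^2-\mathcal R^2|\le3|E|\le0.3\,(v+\varepsilon_j^2)$. The choice $V_{j+1}=2(1-\widetilde{\mathcal R}_j^2+\varepsilon_j^2)$ therefore satisfies Eq. (S16) for $j+1$.

Output the last interpolant, clipped to $[-1,1]$. Clipping does not increase its error. Since $v\le4p_\pm$, Eq. (S17) gives the hypothesis of Eq. (S3) with $a=\varepsilon_j/4$. The angular error is thus at most $\pi\varepsilon_j/2\le\delta$. The total cost $(2n+1)\sum_jM_j$ is at most $Cn\delta^{-2}\log(n/\delta)$. ∎

*Proof of the lower bound.* This is a standard two-point argument [13]. Use only the first register of Lemma 2, now with $\nu=n+1$. The operators $\Pi=\mathbb 1/4$ and $\Pi=\mathbb 1/4+2\delta|\alpha_{\theta_0}\rangle\langle\alpha_{\theta_0}|$ give $p_-=1/4$ and $p_-=1/4+2\delta W_0$. Their angles at $\theta_0$ differ by at least $4\delta$, so a $\delta$-calibration distinguishes the two sensors with probability at least $2/3$.

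By the chain rule, the relative entropy between their records is at most $C\delta^2\,\mathbb E\sum_{\rm shots}W_0(\theta)$. The expectation is taken under the first sensor, which does not depend on $\theta_0$. The mean of $W_0(\theta)$ over $\theta_0$ is $1/(n+1)$. For some $\theta_0$, the relative entropy is therefore at most $C\delta^2T/(n+1)$. Pinsker's inequality gives $T\ge cn\delta^{-2}$. ∎

*Proof of Corollary 1.* If $r\le\lfloor\log_2n\rfloor+1$, then $n\ge2^{r-1}$, and Theorem 1 gives the exponent $\gamma_r>2$. Otherwise $n<2^{r-1}$. The last sentence of Theorem 1 and the lower bound of Theorem 3 then give the exponent $2$. ∎

## VI. Proof of Corollary 2

**Corollary 2.** *The upper bounds of Theorems 1 and 3 and the lower bounds of Theorems 1 and 2 also hold for $\delta$-inversion, under the same hypotheses and with different constants.*

*Proof.* For the upper bounds, run one of our protocols with error $\delta/2$. Its output is continuous. Let $\theta^*$ minimize $|\widetilde\varphi(\theta)-\arccos\mathcal R(\theta')|$ over $\Theta$. When the calibration succeeds, the minimum is at most $\delta/2$, so $|\varphi(\theta^*)-\varphi(\theta')|\le\delta$. On $\Theta$ the function $\varphi$ is monotone, with $|\partial_\theta\varphi|\ge1/\sigma_\Theta$. Hence $|\theta^*-\theta'|\le\delta\sigma_\Theta$.

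For the lower bounds, it suffices to show that a $\delta$-inversion with $\delta=c\sqrt{b_r}$ determines $\beta_I$ from the data revealed in Section II. Lemma 3 and the proof of Theorem 2 then apply unchanged.

Let $\Theta$ be the interval within $\pi/\nu$ of $\theta_I$ on which $d_r\le y-y_r\le A_0d_r$, where $A_0$ is a large constant. Write $p^{(0)}$ and $p^{(1)}$ for the function $p_-$ of Eq. (S9) with $\beta_I=0$ and $\beta_I=1$.

By Lemma 1, $p^{(1)}\le Cb_r$ at the left endpoint of $\Theta$, and $p^{(0)}\ge cA_0^2b_r$ at the right endpoint. These constants do not depend on $A_0$. Fix $A_0$ so that the second value exceeds the first.

We next bound the slopes on $\Theta$. The polynomial $f_r$ is convex, since it is $y^2$ if $r=1$, and otherwise $f_r''=f_{r-1}''\ge0$. Hence $f_r'(y)\ge f_r(y)/(y-y_r)$ on $\Theta$. Lemma 1(a,b) then gives $cb_r/d_r\le f_r'\le Cb_r/d_r$ there.

The other terms of Eq. (S9) have much smaller slopes. Any signed sum $\sum_i\pm W_i$ has degree below $\nu$ and is bounded by $1$. Bernstein's inequality and $|d\theta/dy|\le2/\nu$ give $\sum_i|dW_i/dy|\le2$. On $|y|\le Cd_1$, Lemma 1(d) and equivalence of polynomial norms give $F_{g_i}\le Cb_1$ and $|F_{g_i}'|\le Cb_1/d_1$. Also $\sum_{i\ne I}W_i\le Cd_1^2$. Therefore $|\omega'|\le C$ and $|\chi'|\le Cb_1$.

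Since $d_r$ is small and $b_r/d_r\ge X_rb_1$, the term $\omega f_r'$ dominates for large $N$. For both values of the bit, we conclude that

$$c\,\frac{b_r}{d_r}\le\frac{dp^{(\beta)}}{dy}\le C\,\frac{b_r}{d_r},\qquad p^{(\beta)}\le Cb_r\qquad\text{on }\Theta.\tag{S18}$$

Both responses are thus strictly monotone on $\Theta$, and both have $\sigma_\Theta\le Cd_r/(\nu\sqrt{b_r})$.

Let $\theta'_1$ be the left endpoint of $\Theta$. By the choice of $A_0$, some $\theta'_0\in\Theta$ satisfies $p^{(0)}(\theta'_0)=p^{(1)}(\theta'_1)$. Since $p^{(1)}-p^{(0)}\ge\lambda b_r/2$ on $\Theta$, Eq. (S18) gives $|\theta'_0-\theta'_1|\ge cd_r/\nu$.

Present the protocol with $\Theta$ and the common value of the two responses. Both can be computed without $\beta_I$, and the correct answer is $\theta'_{\beta_I}$. For $\delta=c\sqrt{b_r}$ with $c$ small enough, the allowed error $\delta\sigma_\Theta$ is less than $|\theta'_0-\theta'_1|/2$ for both sensors. A successful inversion therefore determines $\beta_I$. ∎
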